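# A Linear-Time Filter for Inertial-based Odometry in a Known Map that Asymptotically Matches the Exact Bayes Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient invariant Kalman filter (EIKF) of Li et al. processes $n$ camera or LiDAR measurements in $O(n)$ time. Its main theorem states that one update lies within $o_p(n^{-1/2})$ of the fusion of the prior with the maximum likelihood pose. We give a filter of the same cost that approaches the exact conditional mean given all raw measurements, in mean square and uniformly in time. We assume a sampled inertial model with known biases and noise of order between $n^{-1/2}$ and $1$, a known map and data association, and bounded nondegenerate scenes whose smooth priors are unknown to the filter. The distance to the conditional mean is $O(1/n)$ for a camera. For LiDAR points on $K\le n$ planes it is $O(n^{-1/2}(K/n)^{1/2-\gamma})$, for any chosen $\gamma\in(0,1/2)$. Over this class of scenes, the first rate is optimal and the second is optimal up to $\gamma$. We also show that the EIKF theorem fails for LiDAR. The attitude mean square errors of the EIKF and of its benchmark can both exceed ours by arbitrarily large factors.

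## I. Introduction

### A. Background and Contributions

Visual and LiDAR inertial odometry combine an inertial measurement unit (IMU) with many environmental measurements per frame. Li et al. [1] exploit their number $n$. The EIKF computes a $\sqrt n$-consistent pose in closed form and then takes one Gauss–Newton (GN) step. The main result [1, Theorem 4] is
$$\hat X_{\rm EIKF}-\hat X_{\rm op}=o_p(n^{-1/2}),$$
where $\hat X_{\rm op}$ fuses a fixed Gaussian prior with the maximum likelihood (ML) pose, used as a virtual measurement.

This statement concerns one update of a surrogate problem. The exact filtering problem [1, Problems 1.1 and 1.2] is left open there. We address it under Assumptions 1–3 below: a sampled IMU model, a known map, smooth scene priors, and frames that each determine the pose. The contributions are as follows.

(i) We construct an $O(n)$ filter and bound its $L^2$ distance to the exact conditional mean, uniformly in time (Theorem 1). The bound includes the unmeasured velocity and allows IMU noise of fixed size. The reported covariance and the Gaussian shape of the posterior are also asymptotically correct.

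(ii) We prove a lower bound for every estimator that does not know the scene prior (Theorem 2). It shows that our camera rate $1/n$ is sharp. For LiDAR points on at most $K$ planes, distance $o(n^{-1/2})$ is attainable over the class exactly when $K=o(n)$.

(iii) We give a LiDAR counterexample to [1, Theorem 4] (Theorem 3). The same example shows that $\hat X_{\rm op}$ can be far from the minimum mean square error (MMSE), so a filter that reached it would still not be optimal.

### B. Links and differences with existing literature

*Kalman filter.* The iterated Kalman update is a GN method [2]. The invariant filter [3] now has iterated and equivariant iterated versions [4], [5]. These works address stability and the construction of the update. Linearizing about an estimate computed outside the filter, as we do, is the idea of the exogenous Kalman filter [6].

*Bayes filter.* Picard [7] proved efficiency of the extended Kalman filter under small noise. Our use of integration by parts to reach the conditional mean is in the spirit of his work and of the van Trees inequality [8]. Koyama et al. [9] give time-uniform first- and second-order Laplace approximations when the posterior concentrates in every direction. Del Moral and Gerber [10] bound the error of a linearized Kalman filter, uniformly in time, by the nonlinearity of the drift, for linear observations of full column rank. These filters use a specified likelihood. Here the LiDAR likelihood contains unknown distributions that change at every frame, and the velocity posterior need not concentrate.

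*Maximum likelihood and errors in variables.* Bias elimination followed by one refinement step is developed for cameras in [11], [12]. Our initial pose and our camera step are those of [1], [11], with safeguards. In errors-in-variables models, ML is known to be inefficient in general. Efficient scores replace the noisy regressor by its conditional mean [13], [14], an idea brought to geometric fitting in [15]. We borrow that idea, together with sample splitting [16] and Tweedie's formula [17]. Noise in the point-to-plane normal matrix is used in [18] to detect degeneracy. What is added here is the time-uniform comparison with the Bayes filter, its dependence on $K$ and $n$ from above and below, and the counterexample.

### C. Organization of the paper

Section II collects preliminaries and Section III states the model. Sections IV and V describe prediction and update. Section VI gives the main results, and Section VII compares them with the EIKF. The longer proofs are in the appendices.

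**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Y\|_\kappa=(\mathbb E|Y|^\kappa)^{1/\kappa}$. Positive constants $c,C$ depend only on the model bound $L\ge1$ and on $\gamma$. We write $Y=O_2(a)$ if $\|Y\|_2\le Ca$, and $Y=O_*(a)$ if $\|Y\|_\kappa\le C_\kappa a$ for every finite $\kappa$. A sample average is denoted by $\langle\cdot\rangle$, and the Wasserstein distance by $W_1$.

## II. Preliminaries

### A. Lie groups

A state $X=(R,p,v)\in SE_2(3)$ has pose $T=(R,p)$. Define $\theta^\wedge a=\theta\times a$ and $\operatorname{vex}(A)^\wedge=(A-A^\top)/2$. For $\xi=(\theta,\rho)\in\mathbb R^6$, put
$$T\oplus\xi=(e^{\theta^\wedge}R,\ p+\rho),\qquad T'\ominus T=(\operatorname{vex}(R'R^\top),\ p'-p).$$
Thus $T\ominus T'=-(T'\ominus T)$. Pose gradients are taken with respect to $\xi$ at zero. We have
$$\begin{aligned}R'&=(I+\operatorname{vex}(R'R^\top)^\wedge)R+O(|R'-R|^2),\\ (T'\oplus\xi)\ominus T&=T'\ominus T+\xi+O(|T'-T|^2+|\xi|^2).\end{aligned}\tag{1}$$
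If $R'$ is a nearest rotation to a matrix $A$, then
$$|R'-R|\le2|A-R|,\qquad \operatorname{vex}(R'R^\top)=\operatorname{vex}(AR^\top)+O(|A-R|^2).\tag{2}$$
The expansions hold locally by Taylor's formula, and globally because $SO(3)$ is bounded.

### B. Two standard tools

**Lemma 1** (cf. [19]). Let $A$ be symmetric and block tridiagonal, with $cI\preceq A\preceq CI$. Then the $(i,j)$ block of $A^{-1}$ has operator norm at most $c^{-1}(1-c/C)^{|i-j|}$.

*Proof.* In $A^{-1}=C^{-1}\sum_{m\ge0}(I-A/C)^m$, the terms with $m<|i-j|$ do not contribute to that block. ∎

**Lemma 2.** Let $\mathcal D$ be a smooth vector field whose flow $\Upsilon_s$ is complete and measure preserving. If $\psi$ is $C^1$ and $\psi,\mathcal D\psi$ are integrable, then $\int\mathcal D\psi=0$.

*Proof.* We have $0=\int(\psi\circ\Upsilon_1-\psi)=\int_0^1\int(\mathcal D\psi)\circ\Upsilon_s\,ds=\int\mathcal D\psi$. ∎

## III. Sensor Models and Problem Formulation

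### A. Kinematics of the IMU

We use a sampled model in the preintegrated form of [20], with sensor and IMU frames identified. The bias-corrected increments $\Delta R_k,\Delta p_k,\Delta v_k$ are known inputs. With $x=(p,v)$, period $\tau$ and gravity $g$,
$$\begin{aligned}R_k&=U_kR_{k-1}\Delta R_k,\qquad x_k=\Phi_k(x_{k-1},R_{k-1})+\sigma_aw_k,\\ \Phi_k(x,R)&=\big(p+\tau v+\tfrac12\tau^2g+R\Delta p_k,\ \ v+\tau g+R\Delta v_k\big).\end{aligned}\tag{3}$$
All noises are independent, and $w_k\sim\mathcal N(0,Q_k)$. The rotation $U_k$ has Haar density proportional to $\exp(\operatorname{tr}U/(2\sigma_g^2))$, the usual analogue of isotropic Gaussian noise. The state $X_0$ is known, so the law of $X_1$ acts as the initial prior.

### B. Measurement models of camera and LiDAR

Each frame comes from one of the two sensors and contains $n$ measurements. For convenience $n$ is a multiple of three. Given the trajectory, frames are independent and each depends only on its own pose. We omit the index $k$, on which all objects in this subsection may depend. A frame includes an observed *map excerpt* $\mathcal M$. Sensor noises $\epsilon$ are independent $\mathcal N(0,\sigma^2I)$, with $\sigma$ unknown.

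For a camera, $\mathcal M$ lists landmarks $f_1,\dots,f_n$, and
$$z_i=\mathsf h_i(T)+\epsilon_i,\qquad \mathsf h_i(T)=\frac{[R^\top(f_i-p)]_{1:2}}{[R^\top(f_i-p)]_3}.\tag{4}$$
For depths below $1/(2L)$, which the true pose never produces, we replace the reciprocal by a smooth bounded extension.

For a LiDAR, $\mathcal M$ lists at most $K\le n$ planes. Plane $l$ has anchor $q_l$, normal $u_l$ and tangent basis $B_l$, with $[B_l\ u_l]\in SO(3)$. Each point independently selects plane $l$ with probability $\pi_l$, and
$$a=b_l+\operatorname{Rot}(\phi_l)a^0,\quad a^0\sim\Psi_l,\qquad f=q_l+B_la,\qquad z=R^\top(f-p)+\epsilon.\tag{5}$$
We observe $(l,z)$. The *pattern* $\Psi_l$ is any probability measure on the disc of radius $L$. The hidden *placement* $(\phi_l,b_l)$ is a planar rigid motion shared by the points of that plane. The pose, excerpt and placements together form the *scene*.

As in [1], noise-free measurements satisfy linear equations. Let $o$ be the landmark centroid for a camera and $q_1$ for a LiDAR. Let $\mathsf C$ be $[R^\top,\ R^\top(o-p)]$ divided by the mean landmark depth, so that $\mathsf C_{34}=1$. The equations are
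$$[I_2,\ -z_i]\,\mathsf C\binom{f_i-o}{1}=0,\qquad u_l^\top\big(Rz+(p-o)-(q_l-o)\big)=0.\tag{6}$$
Write either system as $A_i\binom{\chi}{1}=0$. Here $\chi$ holds the 11 free entries of $\mathsf C$, or the 12 entries of $(R,p-o)$. Let $A_i^o$ be $A_i$ without noise, and let $\Gamma^o=\mathbb E[\langle A_i^{o\top}A_i^o\rangle\mid\text{scene}]$.

### C. Problem formulation

**Assumption 1** (Scales). We have $|\Delta p_k|,|\Delta v_k|\le L$. The numbers $\tau,\sigma$ and the eigenvalues of $Q_k$ lie in $[1/L,L]$. The levels $\sigma_g,\sigma_a$ lie in $[1/(L\sqrt n),L]$.

**Assumption 2** (Scene priors). Given $T$, the excerpt has a density $\varrho(\mathcal M\mid T)$ with respect to a fixed $\sigma$-finite measure. This density is $C^1$ in $T$, and $\int|\nabla_T\varrho|^2/\varrho\le L^2$. Given $(T,\mathcal M)$, the placements are independent, with $C^1$ densities $\varphi_l$ supported in $|b|\le L$ and satisfying $\int|\nabla\varphi_l|^2/\varphi_l\le L^2$. The objects $\pi_l,\Psi_l,\varphi_l$ may depend on $\mathcal M$, but not otherwise on $T$.

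**Assumption 3** (Geometry). In every scene of positive density, landmarks and anchors are within distance $L$ of $p$, and landmark depths are at least $1/L$. The $\chi$-block of $\Gamma^o$ is at least $I/L$.

We call such a model *admissible*. Assumption 2 says that knowing which part of the map is visible locates the sensor only coarsely. Assumption 3 quantifies the rank condition needed by the closed forms in [1].

For an example, move a fixed template by $T\Xi$, where $\Xi\in SE(3)$ has a smooth density supported near the identity, with finite Fisher information. For a camera, take repeated copies of a generic finite set of landmarks. For a LiDAR, spread $K\ge6$ equally likely disc patterns as evenly as possible over the faces of a cube around the sensor, with small placements.

**Problem 1** (Exact filtering). Let $\mathcal Z_k$ contain all excerpts and measurements up to time $k$. Approximate $\mathbb E[X_k\mid\mathcal Z_k]$ recursively in $O(n)$ operations per frame. The filter knows $L$ and (3), but not $\sigma,\varrho,\pi_l,\Psi_l$ or $\varphi_l$.

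The conditional mean is taken entrywise and uses the true model. It minimizes the mean square error among all estimators, group-valued or not.

## IV. Prediction in the Filter

Section V computes a virtual measurement $\check T_k=(\check R_k,\check p_k)$ and a matrix $\hat F_k$ from frame $k$ alone. We measure attitude relative to $\check R_k$, with $\check R_0=R_0$. The true state then has coordinates
$$y_k^*=(\theta_k^*,p_k,v_k),\qquad\theta_k^*=\operatorname{vex}(R_k\check R_k^\top).$$
The prediction is the Kalman prediction for the following affine model in $y=(\theta,x)$:
$$\begin{aligned}\theta_k&=\theta_{k-1}+\operatorname{vex}(\check R_{k-1}\Delta R_k\check R_k^\top)+\mathcal N(0,\sigma_g^2I),\\ x_k&=\Phi_k\big(x_{k-1},(I+\theta_{k-1}^\wedge)\check R_{k-1}\big)+\mathcal N(0,\sigma_a^2Q_k).\end{aligned}\tag{7}$$
It starts from $\hat y_0=(0,x_0)$ and $\hat P_0=0$. Its coefficients do not depend on earlier filter outputs.

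## V. Update in the Filter

The update is the Kalman update for
$$(0,\check p_k)=(\theta_k,p_k)+\mathcal N\big(0,(n\hat F_k)^{-1}\big).\tag{8}$$
It remains to construct $\check T$ and $\hat F$. Below, $[A]_+$ denotes $A$ with its eigenvalues raised to at least $c_0$, where $c_0=c_0(L)$ is the constant of Appendix B.1.

### A. A $\sqrt n$-consistent initial pose

The matrix $A_i-A_i^o$ is linear in the noise. Its second moment $\mathbb E_\epsilon[(A_i-A_i^o)^\top(A_i-A_i^o)]$ equals $\sigma^2\Lambda_i$, with $\Lambda_i$ known. Put $\hat\Gamma=\langle A_i^\top A_i\rangle$ and $\hat\Lambda=\langle\Lambda_i\rangle$.

Let $\tilde\sigma^2$ be the largest $s$ with $\hat\Gamma\succeq s\hat\Lambda$, clipped to $[L^{-2},L^2]$. Solve all rows but the last of $(\hat\Gamma-\tilde\sigma^2\hat\Lambda)\binom\chi1=0$ and read off a pose. For a camera, the scale is fixed by $|\mathsf C_{3,1:3}|$. Project the rotation onto $SO(3)$ and the position onto the ball $|p-o|\le L$. Call the result $\tilde T$, and use $(I,o)$ if an operation is undefined.

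**Lemma 3.** Conditionally on the scene, $|\tilde T-T|+|\tilde\sigma-\sigma|=O_*(n^{-1/2})$. For a LiDAR, the same holds when only a third of the points are used.

The proof is in Appendix A.

### B. The virtual measurement for a camera

With $\tilde H_i=\nabla\mathsf h_i(\tilde T)$, set
$$\hat G=[\langle\tilde H_i^\top\tilde H_i\rangle]_+,\qquad\check T=\tilde T\oplus\hat G^{-1}\langle\tilde H_i^\top(z_i-\mathsf h_i(\tilde T))\rangle,\qquad\hat F=\hat G/\tilde\sigma^2.\tag{9}$$

### C. The virtual measurement for a LiDAR

At the true pose, a point has normal residual and tangential coordinate
$$r=u_l^\top(Rz+p-q_l)=u_l^\top R\epsilon,\qquad t=B_l^\top(Rz+p-q_l)=a+B_l^\top R\epsilon.$$
Given the scene, $r$ is independent of $(l,a,t)$. Define the noise-free Jacobian and its conditional mean by
$$h=((f-p)\times u_l,\ u_l),\qquad\bar h=\mathbb E[h\mid l,t,\text{scene}].$$
Thus $\bar h$ is $h$ with $a$ replaced by $\mu_l(t)=\mathbb E[a\mid l,t,\text{scene}]$. Let $\lambda_l(t)$ be the joint density of $(l,t)$. Differentiating the Gaussian kernel gives Tweedie's formula,
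$$\mu_l(t)=t+\sigma^2\nabla\lambda_l(t)/\lambda_l(t).$$

We estimate $\mu_l$ by a polynomial histogram. Choose an integer $d\ge1$ with $d/(2d+6)>1/2-\gamma$, and let $1/\beta=\lceil(n/K)^{1/(2d+6)}\rceil$. Tile $[-1/\beta,1/\beta]^2$ by squares of side $\beta$. Let $\mathcal K$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree at most $d$ on each square and zero outside the tiling.

Split the frame into three equal parts and proceed as follows.

1. Compute $(\tilde T,\tilde\sigma)$ from the first part. For the remaining points, let $\tilde r,\tilde t$ be $r,t$ evaluated at $\tilde T$.
2. From the second part compute
$$\hat\lambda_l(t)=\langle\mathbf 1\{l_i=l\}\mathcal K(t,\tilde t_i)\rangle,\qquad\hat\mu_l(t)=\operatorname{clip}\big(t+\tilde\sigma^2\nabla\hat\lambda_l(t)/\hat\lambda_l(t)\big).\tag{10}$$
Here clip projects onto the disc of radius $6L$, and $\hat\mu_l=0$ wherever $\hat\lambda_l\le0$.
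3. On the third part, put $\hat h=((q_l+B_l\hat\mu_l(\tilde t)-\tilde p)\times u_l,\ u_l)$ and compute
$$\hat G=[\langle\hat h\hat h^\top\rangle]_+,\qquad T^{(1)}=\tilde T\oplus\big(-\hat G^{-1}\langle\hat h\tilde r\rangle\big),\qquad\hat F=\hat G/\tilde\sigma^2.\tag{11}$$
4. Permute the parts cyclically to obtain $T^{(2)}$ and $T^{(3)}$. Average the three poses entrywise and project the rotation onto $SO(3)$. This gives $\check T$.

Each point touches one square, and there are at most $4K\beta^{-4}=O(n)$ squares over all planes. The cost is therefore $O(n)$.

> **Algorithm 1.** At frame $k$:
> 1. Compute $(\check T_k,\hat F_k)$ by Section V-B or V-C.
> 2. Apply the Kalman steps (7) and (8) to obtain $\hat y_k=(\hat\theta_k,\hat p_k,\hat v_k)$ and $\hat P_k$.
> 3. Output $\hat X_k=(e^{\hat\theta_k^\wedge}\check R_k,\ \hat p_k,\ \hat v_k)$.

## VI. Asymptotic Property Analysis of the Filter

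Fix $\gamma\in(0,1/2)$. Put $\delta=n^{-1/2}$ if all frames are camera frames, and $\delta=(K/n)^{1/2-\gamma}$ otherwise.

### A. Distance to the exact Bayes filter

With $H_i=\nabla\mathsf h_i(T)$, define the measurement score of a frame by
$$S^{\rm m}=\sigma^{-2}\sum_iH_i^\top\epsilon_i\ \ \text{(camera)},\qquad S^{\rm m}=-\sigma^{-2}\sum_i\bar h_ir_i\ \ \text{(LiDAR)}.$$
The virtual measurement reproduces this score.

**Proposition 1.** In an admissible model, $cI\preceq\hat F\preceq CI$. Conditionally on the scene, $\check T-T=O_*(n^{-1/2})$ and
$$n\hat F\,(T\ominus\check T)=-S^{\rm m}+O_2(\sqrt n\,\delta).$$

The proof is in Appendix B.

**Theorem 1** (Time-uniform optimality). In every admissible model and for every $k\ge1$, Algorithm 1 has the following properties.

(i) Its output satisfies
$$\big\|\hat X_k-\mathbb E[X_k\mid\mathcal Z_k]\big\|_2\le C\delta/\sqrt n.$$

(ii) The normalized error $\bar e=\hat P_k^{-1/2}(y_k^*-\hat y_k)$ satisfies
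$$\mathbb E\big|\mathbb E[\bar e\bar e^\top\mid\mathcal Z_k]-I_9\big|+\mathbb E\,W_1\big(\operatorname{Law}(\bar e\mid\mathcal Z_k),\mathcal N(0,I_9)\big)\le C\delta.$$

(iii) If $\delta\le c$, the mean square errors of attitude, position and velocity are each at most $1+C\delta^2$ times the corresponding MMSE.

The proof is in Appendix C. The Kalman filter minimizes a quadratic cost over the trajectory. We show that the gradient of this cost at the truth is close to minus a derivative of the exact log-posterior, and that this derivative has conditional mean zero.

### B. Sharpness

Call a LiDAR frame *centered* if it has $K$ planes with $\pi_l=1/K$, and its patterns and translations $b_l$ have mean zero given $\mathcal M$. Call a camera frame centered if $\mathbb E[f_1\mid T]=p+R\bar f$ for a constant $\bar f$. The examples of Section III-C can be chosen centered, with $L$ independent of $K$ and of all large $n$.

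**Theorem 2** (Lower bound). Take an admissible model with one sensor type whose frame $k$ is centered. Set $K=1$ for a camera, and suppose $K\le cn$. For every $\mathcal Z_k$-measurable estimator $T'$, the scene prior of frame $k$ can be changed so that the model is admissible with constant $2L$ and
$$\big\|T'-\mathbb E[T_k\mid\mathcal Z_k]\big\|_2\ge c\sqrt K/n.$$

The proof is in Appendix D. For sufficiently large $L$, the best worst-case camera rate is therefore exactly $1/n$. For a LiDAR, Theorem 1 gives $o(n^{-1/2})$ when $K=o(n)$. Otherwise Theorem 2, applied with $\min(K,\lfloor cn\rfloor)$ planes, rules it out.

## VII. Comparison with the EIKF

The LiDAR step of the EIKF uses the Jacobian at the noisy point. Given the scene, put
$$M=\mathbb E[hh^\top],\qquad N=\operatorname{diag}(I_3-\mathbb E[u_lu_l^\top],\ 0).$$
The GN matrix, divided by $n$, converges to $M+\sigma^2N$. However, noise adds only the constant $\sigma^2/2$ to the expected cost $\frac12\langle r^2\rangle$, so the Hessian of that cost converges to $M$.

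Let $\zeta_{\rm cons},\zeta_{\rm GN},\zeta_{\rm ML}$ be the errors $(\cdot)\ominus T$ of the initial, one-step and least-squares poses. The gradient at the initial pose is $M(\zeta_{\rm cons}-\zeta_{\rm ML})+O_p(1/n)$. Hence
$$\zeta_{\rm GN}-\zeta_{\rm ML}=\sigma^2(M+\sigma^2N)^{-1}N(\zeta_{\rm cons}-\zeta_{\rm ML})+O_p(1/n).\tag{12}$$
One step thus retains a fixed fraction of the initial discrepancy.

**Theorem 3** (Separation). For each $s\in(0,1/4]$ there is an admissible six-plane LiDAR model, with $L$ depending on $s$ and fixed IMU noise, having the following properties at $k=1$. Let $\hat X_{\rm EIKF}$ and $\hat X_{\rm op}$ use any fixed prior mean and positive definite prior covariance. The noise level may be known or estimated as in Section V-A.

(i) $\sqrt n(\hat X_{\rm EIKF}-\hat X_{\rm op})$ does not tend to zero in probability.

(ii) With $\hat R$ the attitude output of Algorithm 1,
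$$\liminf_n n\mathbb E|R_{\rm EIKF}-R|^2\ge\frac1{4s^4},\qquad\liminf_n n\mathbb E|R_{\rm op}-R|^2\ge\frac1{4s^2},\qquad\limsup_n n\mathbb E|\hat R-R|^2\le\frac{13}s.$$

The proof is in Appendix E. The large ratios come from patches narrower than the sensor noise. When $\sigma^2N$ is small relative to $M$, the coefficient in (12) is small, so the theorem does not conflict with the experiments in [1].

## VIII. Conclusion

Under Assumptions 1–3, a linear-time filter approaches the exact Bayes filter at all times, for a camera and for a LiDAR with $o(n)$ planes. The camera rate is sharp. A factor $(n/K)^\gamma$ remains between the LiDAR bounds. Continuous-time IMU noise, unknown biases, map errors and degenerate frames are not covered, and the algorithm has not been tested on data.

## Appendix A. Proof of Lemma 3

Condition on the scene. Let $\bar\chi=\binom\chi1$ be the true vector, which is bounded, and let $\Lambda=\mathbb E\hat\Lambda$. Then $\mathbb E\hat\Gamma=\Gamma^o+\sigma^2\Lambda$ and $\Gamma^o\bar\chi=0$.

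We also have $\bar\chi^\top\Lambda\bar\chi\ge1$. Indeed, $A_i\bar\chi$ equals $u_l^\top R\epsilon_i$ for a LiDAR, and $-\epsilon_i$ times the ratio of depth to mean depth for a camera. Write any vector as $t\bar\chi+\binom w0$. Its $\Gamma^o$-form is at least $|w|^2/L$, and its $\Lambda$-form is at least $\max(0,t^2/2-C|w|^2)$. Hence $\Gamma^o+\Lambda\succeq cI$.

By Rosenthal's inequality,
$$\varepsilon:=|\hat\Gamma-\mathbb E\hat\Gamma|+|\hat\Lambda-\Lambda|=O_*(n^{-1/2}).$$
Suppose that $\varepsilon$ is below a small constant. Testing with $\bar\chi$ gives $\tilde\sigma^2\le\sigma^2+C\varepsilon$. For $0\le t\le1$,
$$\hat\Gamma-(\sigma^2-t)\hat\Lambda\succeq t(\Gamma^o+\Lambda)-C\varepsilon I,$$
which gives $\tilde\sigma^2\ge\sigma^2-C\varepsilon$. Thus $\hat\Gamma-\tilde\sigma^2\hat\Lambda=\Gamma^o+O(\varepsilon)$, and the solution is $\chi+O(\varepsilon)$. Pose recovery is Lipschitz near $\chi$, so the total error is at most $C\varepsilon$.

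For larger $\varepsilon$ the same bound holds, because clipping makes the error bounded. ∎

## Appendix B. Proof of Proposition 1

All expectations in this appendix are conditional on the scene. Put $\eta=|\tilde T-T|$ and $\tilde\zeta=\tilde T\ominus T$. Let $G=\langle H_i^\top H_i\rangle$ for a camera and $G=\mathbb E[\bar h\bar h^\top]$ for a LiDAR.

### B.1 Nondegeneracy

We show that $G\succeq c_0I$ for some $c_0(L)>0$.

For a camera and $T'$ near $T$, the vector $A_i^o\bar\chi(T')$ is $\mathsf h_i(T')-\mathsf h_i(T)$ times a bounded depth ratio. Differentiating in a direction $\xi$ and using Assumption 3 gives $\xi^\top G\xi\ge c|d\chi|^2\ge c|\xi|^2$.

For a LiDAR, Assumption 3 applied to $(\theta^\wedge R,\rho)$ gives $M=\mathbb E[hh^\top]\succeq I/L$. Let $h'$ be $h$ with $t$ in place of $a$. It is a function of $(l,t)$, and $h'-h$ is centered given $(l,a)$. Hence $\mathbb E[\bar hh'^\top]=\mathbb E[hh'^\top]=M$. By Cauchy–Schwarz, $(\xi^\top M\xi)^2\le C|\xi|^2\,\xi^\top G\xi$, as required.

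The map $[\cdot]_+$ is the projection onto a convex set containing $G$, so it does not increase the distance to $G$. The bounds on $\hat F$ follow from its definition.

### B.2 Camera

The first three derivatives of $\mathsf h_i$ are bounded on $|p-o|\le L$. Lemma 3 gives $\hat G=G+O_*(n^{-1/2})$, and
$$z_i-\mathsf h_i(\tilde T)=\epsilon_i-H_i\tilde\zeta+O(\eta^2).$$
Expand $\tilde H_i$ about $T$ in $\langle(\tilde H_i-H_i)^\top\epsilon_i\rangle$. The linear term is $\tilde\zeta$ times an average of independent centered variables. The remainder is $O(\eta^2\langle|\epsilon_i|\rangle)$. Both are $O_*(1/n)$.

The step in (9) is therefore $O_*(n^{-1/2})$, and (1) yields
$$\check T\ominus T=G^{-1}\langle H_i^\top\epsilon_i\rangle+O_*(1/n).$$
Since $\hat F=G/\sigma^2+O_*(n^{-1/2})$, the claim follows.

### B.3 The denoiser

Put $\delta_1=(K/n)^{d/(2d+6)}$. Then $\delta_1\asymp\beta^d$ and $\delta_1\ge n^{-1/2}$. We prove that, for a point of the third part,
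$$\hat h-\bar h=O_2(\delta_1).\tag{13}$$

Condition also on the first part. Put $\tilde f=\tilde RR^\top(f-p)+\tilde p$ and $\tilde a=B_l^\top(\tilde f-q_l)$. Then
$$|\tilde a|\le6L,\qquad|\tilde a-a|\le C\eta,\qquad\tilde t=\tilde a+B_l^\top\tilde R\epsilon.$$
So $(l,\tilde t)$ is again a Gaussian mixture. Denote its density by $\tilde\lambda_l$ and its Tweedie mean by $\tilde\mu_l$. We ignore labels with $\pi_l=0$ and drop the index $l$.

Differentiating the Gaussian kernel gives $|\nabla^j\tilde\lambda(t)|\le C_j(1+|t|)^j\tilde\lambda(t)$. On the tiled region $1+|t|\le C/\beta$, so $\tilde\lambda$ varies by at most a constant factor on each square. By scaling, $|\nabla_t^j\mathcal K|\le C\beta^{-2-j}$ inside squares.

The kernel reproduces the degree-$d$ Taylor polynomial of $\tilde\lambda$ at $t$. For $j=0,1$ it follows that
$$\begin{aligned}|\nabla^j(\mathbb E\hat\lambda-\tilde\lambda)(t)|&\le C\beta^{d+1-j}(1+|t|)^{d+1}\tilde\lambda(t),\\ \mathbb E|\nabla^j(\hat\lambda-\mathbb E\hat\lambda)(t)|^2&\le C\beta^{-2-2j}\tilde\lambda(t)/n.\end{aligned}$$
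On the same region,
$$|\hat\mu-\tilde\mu|\le C\,\frac{|\nabla\hat\lambda-\nabla\tilde\lambda|+\beta^{-1}|\hat\lambda-\tilde\lambda|}{\tilde\lambda}+C|\tilde\sigma-\sigma|(1+|t|).$$
If $|\hat\lambda-\tilde\lambda|\le\tilde\lambda/2$, this follows by subtracting the two ratios. Otherwise it follows from $|\hat\mu-\tilde\mu|\le12L$.

Square this inequality, integrate against $\tilde\lambda$, and sum over $l$. The region has area $4\beta^{-2}$, and the total mass outside it is at most $C\beta^{2d}$. Therefore
$$\mathbb E|\hat\mu_l(\tilde t)-\tilde\mu_l(\tilde t)|^2\le C\big(\beta^{2d}+K\beta^{-6}/n+|\tilde\sigma-\sigma|^2\big).$$
After averaging over the first part, the right side is at most $C\delta_1^2$.

Finally, interpolate linearly from $(a,t)$ to $(\tilde a,\tilde t)$ by $(a_s,t_s)$. The posterior mean averages $a_s$ over the true point, with weights proportional to $\exp((t_s^\top a_s-|a_s|^2/2)/\sigma^2)$. Its derivative in $s$ is the mean of $\dot a_s$ plus the covariance of $a_s$ with the derivative of the exponent. Both are at most $C\eta(1+|\epsilon|)$. Hence $\tilde\mu_l(\tilde t)-\mu_l(t)=O_2(n^{-1/2})$, which proves (13).

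### B.4 LiDAR

By the choice of $d$, we have $\delta_1=\delta^\kappa$ for some $\kappa>1$. If $|Y|\le C$ and $Y=O_2(\delta_1)$, then $\|Y\|_{2\kappa}\le C\delta$. For such $Y$, Hölder's inequality gives
$$Y\cdot O_*(a)=O_2(\delta a).\tag{14}$$

The vectors $h,\bar h,\hat h$ are bounded, and $\mathbb E[\bar hh^\top]=G$. By (13),
$$\hat G=G+O_2(\delta_1),\qquad\langle\hat hh^\top\rangle=G+O_2(\delta_1).$$
With $\tilde\nu=u_l^\top\tilde R\epsilon$, equation (1) gives
$$\tilde r=h^\top\tilde\zeta+O(\eta^2)+\tilde\nu.$$
Given the first two parts, $\tilde\nu$ is centered Gaussian and independent of $(l,\tilde t)$, hence of $\hat h$. Therefore $\langle\hat h\tilde\nu\rangle$ and the step in (11) are $O_*(n^{-1/2})$.

Under the same conditioning, the variables
$$\hat h\tilde\nu-\bar hr=(\hat h-\bar h)\tilde\nu+\bar h(\tilde\nu-r)$$
are centered and independent across points. Each is $O_2(\delta)$ by (14), so their average is $O_2(\delta/\sqrt n)$. Substituting in (11), and using (1) and (14), we obtain
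$$T^{(1)}\ominus T=-G^{-1}\langle\bar hr\rangle+O_2(\delta/\sqrt n).$$
Averaging over the three assignments and applying (2) gives $\check T-T=O_*(n^{-1/2})$ and
$$T\ominus\check T=G^{-1}\frac1n\sum_{i=1}^n\bar h_ir_i+O_2(\delta/\sqrt n).\tag{15}$$
Since $\hat F=G/\sigma^2+O_2(\delta_1)$, one more use of (14) finishes the proof. ∎

## Appendix C. Proof of Theorem 1

Fix $k$ and write $\mathcal Z=\mathcal Z_k$.

### C.1 The exact score

Let $\Theta$ collect the states and placements at times $1,\dots,k$. Let $\Pi(\Theta,\mathcal Z)$ be the joint density, using Haar and Lebesgue measure for $\Theta$. It is $C^1$ in $\Theta$.

For each time $j$ and direction $(\theta,\rho,\nu)\in\mathbb R^9$, move the variables of that time by
$$\begin{aligned}&\dot R=\theta^\wedge R,\qquad\dot p=\rho,\qquad\dot v=\nu,\\ &\dot\phi_l=u_l^\top\theta,\qquad\dot b_l=B_l^\top\big(\theta\times(q_l+B_lb_l-p)+\rho\big).\end{aligned}$$
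The second line is absent for a camera. The flow is complete. It preserves the measure, because $B_l^\top\theta^\wedge B_l$ is skew. Let $\mathcal D_j$ be the vector of the nine coordinate derivatives, and put $S_j=\mathcal D_j\log\Pi$.

A camera likelihood contributes $S^{\rm m}_j$ to the pose part of $S_j$. For a LiDAR, $B_l^\top\theta^\wedge B_l$ equals $u_l^\top\theta$ times the planar quarter turn. Every true point therefore moves by $\dot f=B_lB_l^\top(\theta\times(f-p)+\rho)$, and
$$\frac{d}{ds}R^\top(f-p)=-R^\top u_l\,h^\top(\theta,\rho).$$
The logarithmic derivative of the Gaussian kernel in (5) is thus $-r\,h^\top(\theta,\rho)/\sigma^2$. Integrating over $\Psi_l$ replaces $h$ by $\bar h$. So the LiDAR likelihood also contributes exactly $S_j^{\rm m}$.

The excerpt density contributes $O_2(1)$. Given the trajectory and excerpts, the placement contributions are independent, have bounded variance, and are centered by Lemma 2. Their sum is $O_2(\sqrt K)$. Hence
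$$S_j=S_j^{\rm imu}+\big(S_j^{\rm m}+O_2(\sqrt n\,\delta),\ 0\big),\tag{16}$$
where $S_j^{\rm imu}$ is the derivative of the log-density of (3).

The derivative of $\Pi\ge0$ vanishes on its zero set. Applying Lemma 2 to $\Pi\psi$ at fixed data gives
$$\mathbb E[S_j\psi\mid\mathcal Z]=-\mathbb E[\mathcal D_j\psi\mid\mathcal Z]\tag{17}$$
for every $\psi$ that is $C^1$ in $\Theta$, with $\psi$ and $\mathcal D_j\psi$ square integrable.

### C.2 The quadratic cost

Let $\mathcal J(y_1,\dots,y_k)$ be half the sum of the squared residuals of (7) and (8), weighted by the inverse covariances. Its Hessian $\mathcal H$ is block tridiagonal and $\mathcal Z$-measurable. By the least-squares form of the Kalman filter, $\hat y_k$ is the last block of the minimizer $y^\circ$, and $\hat P_k=(\mathcal H^{-1})_{kk}$. These are algebraic identities, so they hold with data-dependent coefficients.

Let $D=\operatorname{diag}(n^{-1/2}I_6,\sigma_aI_3)$ act on each block. We claim that
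$$cI\preceq D\mathcal HD\preceq CI.\tag{18}$$
The upper bound follows from $n^{-1/2}\le L\min(\sigma_g,\sigma_a)$.

For the lower bound, take a scaled variation $(\theta_j,p_j,v_j)$ that is zero at $j=0$. The terms from (8) control $\sum_j(|\theta_j|^2+|p_j|^2)$. Up to bounded multiples of these pose variables, the position and velocity residuals of (7), divided by $\sigma_a$, are $-\tau v_{j-1}$ and $v_j-v_{j-1}$. Together they control $v_j$. This proves (18).

By Lemma 1, $W=(D\mathcal HD)^{-1}$ satisfies the deterministic bound
$$|W_{ij}|\le C(1-c)^{|i-j|}.\tag{19}$$

### C.3 Comparison of gradient and score

Define $\mathcal R_j=\nabla_j\mathcal J(y^*)+S_j$. We show that
$$D\mathcal R_j=O_2(\delta),\qquad\sigma_a^2\,\mathcal R_{j,v}=O_2(1/n),\tag{20}$$
where $\mathcal R_{j,v}$ is the velocity part. Put $E_j=R_j\check R_j^\top=I+O_*(n^{-1/2})$.

*Measurements.* Their contribution to $\nabla_j\mathcal J(y^*)$ is $(n\hat F_j(T_j\ominus\check T_j),0)$. By Proposition 1, it cancels the second term of (16) up to $O_2(\sqrt n\,\delta)$ in the pose coordinates.

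*Gyroscope.* The exact negative log-density of transition $j$ has derivatives $\pm\sigma_g^{-2}\operatorname{vex}U_j$ at times $j$ and $j-1$. The cost has the same derivatives, with $\operatorname{vex}U_j$ replaced by
$$\theta_j^*-\theta_{j-1}^*+\operatorname{vex}(E_j^\top U_jE_{j-1}).$$
The angle $\alpha$ of $U_j$ has density proportional to $(1-\cos\alpha)e^{(\cos\alpha-1)/\sigma_g^2}$, so $U_j=I+O_*(\sigma_g)$. Expanding the product, the displayed residual equals
$$\operatorname{vex}U_j+O_*(n^{-1}+n^{-1/2}\sigma_g).$$
After multiplication by $n^{-1/2}\sigma_g^{-2}$, the error is $O_*(n^{-1/2})$.

*Accelerometer.* By (1), the residual of the cost at $y^*$ is $\sigma_aw_j+O_*(1/n)$. Its Jacobians in $x_j$ and $x_{j-1}$ are exact. Its Jacobian in $\theta_{j-1}$ has error $O_*(n^{-1/2})$. The gradient errors are therefore $\sigma_a^{-2}O_*(1/n)$ in $x$, and $\sigma_a^{-2}O_*(n^{-1}+n^{-1/2}\sigma_a)$ in $\theta$. After multiplication by $D$, both are $O_*(n^{-1/2})$.

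Only the accelerometer terms enter the velocity rows, so (20) follows. The same formulas show that $DS_j=O_2(1)$.

### C.4 The conditional mean

Since $\mathcal J$ is quadratic,
$$\mathcal H(y^*-y^\circ)=-S+\mathcal R.\tag{21}$$
Put $m=\mathbb E[y^*\mid\mathcal Z]-y^\circ$. Equation (17) with $\psi=1$ gives $\mathcal Hm=\mathbb E[\mathcal R\mid\mathcal Z]$. By (19) and (20), $D^{-1}m_j=O_2(\delta)$ for all $j\le k$. In particular, every block of the pose part $m_T$ is $O_2(\delta/\sqrt n)$.

The velocity rows read
$$\sigma_a^2\mathcal H_{vv}m_v=\sigma_a^2\mathbb E[\mathcal R_v\mid\mathcal Z]-\sigma_a^2\mathcal H_{vT}m_T.$$
The matrix $\sigma_a^2\mathcal H_{vv}$ is a principal submatrix of $D\mathcal HD$, so Lemma 1 applies to it. The matrix $\sigma_a^2\mathcal H_{vT}$ is banded with bounded blocks. By (20), every block of $m_v$ is also $O_2(\delta/\sqrt n)$.

For the attitude, let $\bar\theta=\mathbb E[\theta_k^*\mid\mathcal Z]=O_*(n^{-1/2})$. By (1),
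$$\mathbb E[R_k\mid\mathcal Z]=(I+\bar\theta^\wedge)\check R_k+O_2(1/n)=e^{\bar\theta^\wedge}\check R_k+O_2(1/n).$$
The map $\theta\mapsto e^{\theta^\wedge}$ is globally Lipschitz, and $\bar\theta-\hat\theta_k=O_2(\delta/\sqrt n)$. This proves (i).

### C.5 Covariance, distribution and risk

Put $e=D^{-1}(y_k^*-\hat y_k)$. By (19)–(21),
$$e=-\sum_jW_{kj}DS_j+\varepsilon,\qquad\varepsilon=O_2(\delta),\qquad e=O_2(1).$$
If $\psi$ depends only on $\mathcal Z$ and the variables of time $k$, then (17) gives
$$\mathbb E[e\psi\mid\mathcal Z]=W_{kk}D\,\mathbb E[\mathcal D_k\psi\mid\mathcal Z]+\mathbb E[\varepsilon\psi\mid\mathcal Z].\tag{22}$$

We have $D\mathcal D_ke^\top=I+O(|E_k-I|)$ and $\hat P_k=DW_{kk}D$, with $cI\preceq W_{kk}\preceq CI$. For a $C^1$ function $F$ with bounded gradient, (22) therefore yields
$$\big|\mathbb E[\bar eF(\bar e)-\nabla F(\bar e)\mid\mathcal Z]\big|\le C\,\mathbb E\big[|E_k-I|\,|\nabla F(\bar e)|+|\varepsilon|\,|F(\bar e)|\ \big|\ \mathcal Z\big].\tag{23}$$
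Taking coordinate functions for $F$ gives the covariance bound in (ii).

For the Wasserstein bound we use a standard fact from Stein's method [21]. For smooth 1-Lipschitz $\psi$, the equation
$$\Delta U(x)-x^\top\nabla U(x)=\psi(x)-\mathbb E\psi(\mathcal N(0,I_9))$$
has a solution whose first and second derivatives are bounded by an absolute constant. Apply (23) to $F=\partial_iU$, take the $i$th component, and sum over $i$. The conditional Wasserstein distance is then at most $C\,\mathbb E[|E_k-I|+|\varepsilon|\mid\mathcal Z]$, whose mean is at most $C\delta$. This proves (ii).

Finally, the covariance bound and $\mathbb E[e\mid\mathcal Z]=O_2(\delta)$ give $\mathbb E\operatorname{Cov}(e\mid\mathcal Z)\succeq(c-C\delta)I$. Given the data, $\theta_k^*$ is a linear contraction of $R_k$. So for small $\delta$, each of the three MMSEs is at least $c/n$. By orthogonality of conditional expectation and (i), each excess mean square error is at most $C\delta^2/n$. This proves (iii). ∎

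## Appendix D. Proof of Theorem 2

We use Appendix C for the given model, with $\gamma=1/4$. Let $\mathbf e_1$ be the first coordinate vector. In frame $k$, define
$$\omega_l=\frac{\mathbf e_1^\top B_lb_l}{2L}\ \ \text{(LiDAR)},\qquad\omega_1=\frac{\mathbf e_1^\top(f_1-p-R\bar f)}{4L}\ \ \text{(camera)}.$$
These functions are centered under $\varphi_l$ and $\varrho(\cdot\mid T)$ respectively. They and their gradients are bounded by $1/2$ on the support.

For $s\in\{\pm1\}^K$, multiply the corresponding densities by $1+s_l\omega_l$. The results are densities with Fisher information at most $3L^2+1$. The new model is thus admissible with constant $2L$.

Draw $s$ uniformly. The marginal law of $(\Theta,\mathcal Z)$ is then the original one. Given $(\Theta,\mathcal Z)$, the signs are independent with means $\omega_l$.

Put $V=\sum_l\omega_l$ and $V_0=V-\mathbb E[V\mid\mathcal Z]$. We claim that
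$$\|V_0\|_2\le CK/\sqrt n.\tag{24}$$
It suffices to exhibit an estimator of $V$ with this error. For a camera, substitute $\check T$ for $T$ in $\omega_1$. For a centered LiDAR frame, $\frac K{2L}\langle\mathbf e_1^\top B_lt\rangle$ has mean $V$ and variance $O(K^2/n)$ given the scene. Evaluating $t$ at $\check T$ changes it by $O_2(K/\sqrt n)$. This proves (24).

Let $\nu=K^{-1}\mathbb E[\mathcal D_kV\mid\mathcal Z]$. This vector is bounded and has zero velocity part. Its first position coordinate is $-1/(4L)$ for a camera. For a LiDAR, that coordinate is
$$\frac1{2LK}\sum_l(u_{l,2}^2+u_{l,3}^2)\ge L^{-2},$$
because Assumption 3 implies $K^{-1}\sum_lu_lu_l^\top\succeq I/L$. Thus $|\nu|\ge c$.

Apply (22) with $\psi=V_0$ and use (24). When $K/n$ is small enough,
$$\mathbb E[\nu^\top(y_k^*-\hat y_k)V_0]\ge\frac Kn\big(\mathbb E[\nu^\top W_{kk}\nu]-C\delta\big)\ge\frac{cK}n.$$

We may assume that $T'=(R',p')$ is square integrable. Put $y'=(\operatorname{vex}(R'\check R_k^\top),p',0)$. Since $\mathbb E[V_0\mid\mathcal Z]=0$, we may replace $\hat y_k$ by $y'$ in the last display.

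Let $Y=\sum_ls_l-\mathbb E[V\mid\mathcal Z]$. It is a function of $(s,\mathcal Z)$, with
$$\mathbb E[Y\mid\Theta,\mathcal Z]=V_0,\qquad\|Y\|_2^2\le K+\|V_0\|_2^2\le CK.$$
Consequently,
$$\frac{cK}n\le\mathbb E\big[\nu^\top(\mathbb E[y_k^*\mid\mathcal Z,s]-y')\,Y\big]\le C\sqrt K\,\big\|\mathbb E[T_k\mid\mathcal Z,s]-T'\big\|_2.$$
The square of the last norm is an average over $s$. The asserted bound therefore holds for at least one $s$. ∎

## Appendix E. Proof of Theorem 3

*Reduction to poses.* In the normal equations of the EIKF [1, Algorithm 2], the prior terms are $O_p(1)$. The measurement matrix is of order $n$ in the pose block and zero elsewhere. Eliminating the velocity shows that the pose increment differs from the plain GN increment by $O_p(1/n)$. Changing the retraction alters the pose by the same order.

The estimator $\hat X_{\rm op}$ minimizes the prior cost plus a penalty of curvature of order $n$, centered at the ML pose. Comparing costs shows that its velocity is $O_p(1)$ and that its pose is within $O_p(n^{-1/2})$ of the ML pose. Stationarity improves this to $O_p(1/n)$. It thus suffices to study $\zeta_{\rm GN}$ and $\zeta_{\rm ML}$.

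*A nominal scene.* Work in the sensor frame and take $\sigma=1$. Use the six faces of $[-2,2]^3$, anchored at their centers. The two faces with normals $\pm\mathbf e_j$ each have probability $\pi_j/2$. They carry centered uniform disc patterns with covariance $\alpha_j^2I_2$, where
$$(\pi_1,\pi_2,\pi_3)=(s,\ 1-2s,\ s),\qquad(\alpha_1,\alpha_2,\alpha_3)=(1,\ s,\ 1).$$
The system (6) decouples by rows of $[R,p]$. Each row has a positive diagonal Gram matrix, so Assumption 3 holds. Reflection symmetry makes $M$, $N$ and $G$ diagonal.

Consider rotation about the third axis. For $j=1,2$, put $m_j=\pi_j\alpha_j^2$ and
$$Y_j=-\frac1{nm_j}\sum_{i:\ u_{l_i}=\pm\mathbf e_j}r_i\,(z_i\times u_{l_i})_3.$$
These variables are uncorrelated and jointly asymptotically normal, with
$$n\operatorname{Var}Y_j=\pi_j(\alpha_j^2+1)/m_j^2.$$
The following identities hold up to $O_p(1/n)$.

- The linear solution has $(1,2)$ entry $-Y_1$ and $(2,1)$ entry $Y_2$. By (2), $\zeta_{{\rm cons},3}=(Y_1+Y_2)/2$.
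- Since $M_{33}=m_1+m_2$, we have $\zeta_{{\rm ML},3}=(m_1Y_1+m_2Y_2)/(m_1+m_2)$. The weight on $Y_2$ is at most $s\le1/4$.
- Since $N_{33}=\pi_1+\pi_2=1-s$, equation (12) makes $\zeta_{{\rm GN},3}$ a weighted average of $Y_1$ and $Y_2$. The weight on $Y_2$ is
$$\frac{m_2+(1-s)/2}{1+m_2}\ge\frac38.$$

The last two weights differ, so $\sqrt n(\zeta_{\rm GN}-\zeta_{\rm ML})_3$ has a nondegenerate normal limit. The limiting variance of $\sqrt n\,\zeta_{{\rm GN},3}$ is at least $9/(64s^4)$. That of $\sqrt n\,\zeta_{{\rm ML},3}$ is
$$\frac{2s+(1-2s)(1+s^2)}{(m_1+m_2)^2}\ge\frac1{4s^2}.$$

On a face with $\alpha_j=1$, each coordinate of $\mu_l(t)$ has second moment at least $1/2$, by comparison with the best linear predictor. Every axis is tangent to such a pair of faces. Each rotational diagonal entry of $G$ is therefore at least $s/2$, and the rotational block of $G^{-1}$ has trace at most $6/s$.

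*An admissible model.* Near the limit of the sample moments, the initial, GN and ML poses are smooth functions of those moments. For $\tilde\sigma$, this holds because the generalized eigenvalue is simple. For ML, it holds because Assumption 3 makes the limiting cost coercive, with a unique nondegenerate minimum.

By the delta method, the joint limiting covariance of these poses depends continuously on the planes and placements. So does $G$, by dominated convergence. Now randomize the nominal scene as in Section III-C, with sufficiently small supports. The resulting model is admissible, and the preceding variance bounds hold in every one of its scenes with arbitrarily small loss.

The nondegenerate limit gives (i). To leading order, the squared Frobenius attitude error is twice the squared angle. Fatou's lemma then gives the first two bounds in (ii), since $2\cdot\frac9{64}>\frac14$ and $2\cdot\frac14>\frac14$.

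By (15), $\limsup_n n\mathbb E|\check R-R|^2\le13/s$. The MMSE is no larger than the error of $\check R$, and Theorem 1(iii) gives the last bound. ∎
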